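\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A Cube Root Law for Matrix Concentration with Size Biased Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S=\sum_i W_iA_i$ be a combination of fixed positive semidefinite matrices with nonnegative random weights. Suppose that size biasing the weights in any direction can be coupled so as to move $S$ by at most $K$ in operator norm. For every mean $M$ and every $K\le\tr M$, we show that the largest possible value of $\E\|S-M\|$ is of order
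$$(K^2\|M\|\tr M)^{1/4}+(K^2\tr M)^{1/3}.$$
The lower bound holds even for couplings bounded in the Euclidean norm, as in the vector inequality of Ghosh and I\c{s}lak. In particular, bounded size biased couplings give no matrix Chernoff inequality. We also find the order of the optimal upper tail exponent beyond this scale, and the leading constant when $M=\mu I_d$ and $K/d\ll\mu\ll K\sqrt d$. Two applications, to local dependence and to monotone couplings, are given.
\end{abstract}

\section{Introduction}

This paper determines how much of the concentration produced by bounded size biased couplings survives when the coordinates of a random vector are replaced by the eigenvalues of a random matrix. Let $\mathbf W=(W_1,\dots,W_k)$ have nonnegative coordinates with means $\mu_i\in(0,\infty)$. Following \cite{GR}, we call $\mathbf W^i$ a size biased version of $\mathbf W$ in direction $i$ when
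\begin{equation}\label{sb}
\E[W_if(\mathbf W)]=\mu_i\E[f(\mathbf W^i)]\qquad\text{for all measurable } f\ge0 .
\end{equation}
For $k=1$ we write $W^s$ for this version.

Ghosh and Goldstein \cite{GG1} discovered that a bounded coupling of $W^s$ to $W$ forces concentration. Arratia and Baxendale \cite[Corollary 2.1 and Theorem 1.3]{AB} proved that if $\E W=\mu$ and $W^s\le W+K$, then $W$ has all exponential moments and, for $t\ge0$,
\begin{equation}\label{AB}
\Pp(W\ge\mu+t)\le\exp\Big(-\frac\mu K\,h\Big(\frac t\mu\Big)\Big),\qquad h(x)=(1+x)\log(1+x)-x .
\end{equation}
See \cite{CGJ} for refinements and for an application to random graph spectra through scalar linear statistics. Ghosh and I\c{s}lak \cite{GI}, continuing \cite{G}, carried the method from the half line to the orthant. They assume that $\|\mathbf W^i-\mathbf W\|_2\le K$ for all $i$. When the coordinates have equal variances, their upper tail bound reads
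\begin{equation}\label{GI}
\Pp(\mathbf W-\boldsymbol\mu\succeq\mathbf t)\le\exp\Big(-\frac{\|\mathbf t\|_2^2}{4K\|\boldsymbol\mu\|_2+K\|\mathbf t\|_2}\Big),\qquad \mathbf t\succeq\mathbf 0,
\end{equation}
where $\succeq$ is the coordinatewise order. The scale of deviations in \eqref{GI} is $\sqrt{K\|\boldsymbol\mu\|_2}+K$.

The orthant is the diagonal part of the cone of positive semidefinite matrices, and the coupling hypothesis of \cite{GI} makes sense on the whole cone. There is good reason to expect a strong inequality there. For independent summands in dimension $d$, the matrix Chernoff bound \cite{AW,T} is \eqref{AB} with an extra factor $d$. Another coupling from Stein's method, the exchangeable pair, also extends to matrices at the cost of a factor $d$ \cite{MJCFT,PMT}. So do Chernoff and Bernstein type bounds for strongly Rayleigh and $\ell_\infty$-independent weights \cite{KS,KKS,AK}, whose hypotheses control the total change in the weights under conditioning. Under a size bias hypothesis alone, the best bound we know of comes from applying the scalar inequalities to each quadratic form in a net of the sphere. If the mean has norm $\mu$, this gives deviations of order $\sqrt{K\mu d}+Kd$, whereas a matrix Chernoff bound would give $\sqrt{K\mu\log d}+K\log d$.

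We show that the truth is neither of these. For mean $\mu I_d$ and $K\le\mu d$, the worst deviation has order
$$\sqrt{K\mu}\;d^{1/4}+(K^2\mu d)^{1/3}.$$
The first term is exactly the scale $\sqrt{K\|\boldsymbol\mu\|_2}$ of \eqref{GI}. Its power of the dimension can be removed for the largest coordinate of a vector, but not for the largest eigenvalue of a matrix. The second term replaces the additive $K$ and has no commutative counterpart.

Section \ref{main} states the results and collects the coupling constructions that we need. Section \ref{proofs} contains the proofs. In Section \ref{apps} we show that the matrix Chernoff bound still fails for locally dependent sums with bounded neighborhood sums, and for monotone couplings.

\section{Main results}\label{main}

All matrices are real, symmetric and $d\times d$ unless they are products, and $\succeq$ now denotes the semidefinite order. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Euclidean norm of a vector or matrix. The letters $c,C$ stand for positive universal constants.

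Given $\mathbf W$ as above and deterministic $A_1,\dots,A_k\succeq0$, put
$$S=\sum_{j=1}^kW_jA_j,\qquad S^i=\sum_{j=1}^kW^i_jA_j .$$
For $M\succeq0$, $M\neq0$, and $K>0$, let $\cC(M,K)$ be the class of all such $S$, with any finite $k$, for which $\E S=M$ and there are couplings satisfying
$$\|S^i-S\|\le K\quad\text{a.s. for every } i .$$
Let $\cC_2(M,K)\subset\cC(M,K)$ be the class obtained by requiring $\|S^i-S\|_2\le K$. For $A_i=e_ie_i^\top$ this last condition is the coupling hypothesis of \cite{GI}. We set
$$\mu=\|M\|,\quad \tau=\tr M,\quad \alpha=(K^2\mu\tau)^{1/4},\quad\beta=(K^2\tau)^{1/3},\quad\Delta=\alpha+\beta .$$
Since $\alpha^4=\mu\beta^3$, the number $\alpha$ lies between $\mu$ and $\beta$.

\begin{theorem}\label{order}
Every $S\in\cC(M,K)$ satisfies $\E\|S-M\|\le12\Delta$. Conversely, for every $M$ and every $K\le\tau$ there is an $S\in\cC_2(M,K)$ with
$$\Pp\big(\lmax(S-M)\ge c\Delta\big)\ge\frac1{24}.$$
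\end{theorem}

Some restriction on $K$ is needed, because $\E\|S-M\|\le2\tau$ always holds. For scalar means the theorem takes the following form.

\begin{corollary}\label{iso}
Let $K\le\mu d$ and $\rho=K\sqrt d/\mu$. The supremum of $\E\|S/\mu-I\|$ over either $\cC(\mu I,K)$ or $\cC_2(\mu I,K)$ is within universal constant factors of $\rho^{1/2}+\rho^{2/3}$.
\end{corollary}

Thus a small relative error is guaranteed precisely when $\mu\gg K\sqrt d$. For diagonal matrices or independent summands, $\mu\gg K\log d$ is enough.

Beyond the scale $\Delta$, the largest eigenvalue obeys the scalar bound \eqref{AB} with $\mu+6\Delta$ in place of the mean, and with no dimensional prefactor.

\begin{theorem}\label{tails}
\begin{itemize}
\item[i.] Let $S\in\cC(M,K)$ and $\nu=\mu+6\Delta$. For all $t\ge0$,
\begin{align*}
\Pp\big(\lmax(S-M)\ge6\Delta+t\big)&\le\exp\Big(-\frac\nu K\,h\Big(\frac t\nu\Big)\Big),\\
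\Pp\big(\lmax(M-S)\ge6\alpha+t\big)&\le\exp\Big(-\frac{t^2}{2K\mu}\Big).
\end{align*}
\item[ii.] Let $K\le\tau$, $y\ge12\Delta$ and $\Phi=\frac yK\log\big(1+\frac y{\mu+\beta}\big)$. Then
$$e^{-C\Phi}\le\sup_{S\in\cC(M,K)}\Pp\big(\lmax(S-M)\ge y\big)\le e^{-c\Phi}.$$
\end{itemize}
\end{theorem}

Inside the range where the cube root dominates, its constant is exactly one.

\begin{theorem}\label{constant}
If $d,\mu,K$ vary so that $\mu d/K\to\infty$ and $\mu/(K\sqrt d)\to0$, then
$$\sup_{S\in\cC(\mu I,K)}\E\|S-\mu I\|=(1+o(1))\,(K^2\mu d)^{1/3}.$$
\end{theorem}

\begin{remark}
The main examples plant a large eigenvalue $L$ in a random direction $u$, as in the spiked covariance model \cite{J}. Size biasing turns $u$ through a small angle $\delta$, which moves $S$ by about $L\delta$. For $\delta\gg d^{-1/2}$, such a turn can sustain an eigenvalue $L\approx\tau\delta^2$. Eliminating $\delta$ gives $L^3\approx K^2\tau$. Diagonal matrices cannot behave in this way, as their eigenvectors do not move.
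\end{remark}

\begin{remark}
Theorem \ref{tails}(ii) and Theorem \ref{constant} concern the operator norm class only. We have not determined the leading constant when $\mu$ is of order $K\sqrt d$ or larger.
\end{remark}

We close this section with three constructions, each immediate from \eqref{sb}. The second is the one used for local dependence in \cite{GG2,GI}, with the independent resampling replaced by a fixed value.

\medskip\noindent\emph{Padding.} If $\E S\preceq M$, we may add the summand $M-\E S$ with constant weight $1$. This makes the mean equal to $M$, and changes neither the centered matrix nor the coupling bound.

\medskip\noindent\emph{Overwriting.} Let $(C_v)$ be finitely many independent variables with finite ranges, and let $S=\sum_JY_J$, where $Y_J\succeq0$ is a function of $C_J=(C_v)_{v\in J}$. Write $Y_J=\sum_\sigma\one\{C_J=\sigma\}Y_J(\sigma)$ and use the indicators as weights. Size biasing in direction $(J,\sigma)$ amounts to overwriting $C_J$ by $\sigma$. So the coupling is bounded by the largest change in $S$ caused by altering the variables in one set $J$ of the sum.

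\medskip\noindent\emph{Multiplying.} If $N\ge0$ is independent of $\mathbf W$, then $N^s\mathbf W^i$, with independent factors, is a size biased version of $N\mathbf W$ in direction $i$.

\section{Proofs}\label{proofs}

We begin with the identities on which all the upper bounds rest. For a measurable map $F$ on symmetric matrices, \eqref{sb} gives
\begin{equation}\label{id}
\E\tr\big(SF(S)^2\big)=\sum_i\mu_i\E\|F(S^i)A_i^{1/2}\|_2^2 .
\end{equation}
For a symmetric matrix $G$ we also have
\begin{equation}\label{id2}
\sum_i\mu_i\|GA_i^{1/2}\|_2^2=\tr(MG^2),\qquad\sum_i\mu_i\|A_i^{1/2}\|_2^2=\tau .
\end{equation}
If $S\in\cC(M,K)$, choosing the direction $i$ with probability $\mu_i\tr A_i/\tau$ gives a size biased coupling of $\tr S$ bounded by $dK$. By \cite{AB}, $\|S\|$ therefore has all exponential moments. This justifies the differentiations below.

The next lemma is a standard fact about operator Lipschitz functions; see \cite{AP}.

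\begin{lemma}\label{cut}
For $t\in\mathbb R$ and $s>0$ there is a function $g:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,t]$ and to $1$ on $[t+s,\infty)$, such that $\|g(X)-g(Y)\|\le\frac2s\|X-Y\|$ for all symmetric $X,Y$.
\end{lemma}

\begin{proof}
Let $g'$ be the tent function of height $2/s$ supported on $[t,t+s]$, with center $x_0$. Then $g'(x)=\int e^{\mathrm i\xi(x-x_0)}\omega(d\xi)$, where $\omega$ is a positive measure (a Fej\'er kernel) of mass $2/s$. Hence
$$g(X)-g(Y)=\int e^{-\mathrm i\xi x_0}\,\frac{e^{\mathrm i\xi X}-e^{\mathrm i\xi Y}}{\mathrm i\xi}\,\omega(d\xi),$$
and $\|e^{\mathrm i\xi X}-e^{\mathrm i\xi Y}\|\le|\xi|\,\|X-Y\|$.
\end{proof}

The scalar proofs use the monotonicity of the exponential, which fails for matrices. We tilt by a scalar instead, and count eigenvalues under the tilted law.

\begin{lemma}\label{count}
Let $S\in\cC(M,K)$, and let $X$ be $S-M$ or $M-S$. For $\theta\ge0$ put $q=e^{K\theta}$, and let $\E_\theta$ denote expectation with density proportional to $e^{\theta\lmax(X)}$. Let $\mathcal N(x)$ be the number of eigenvalues of $X$ in $[x,\infty)$. Then for $y>0$,
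\begin{align}
\E_\theta\,\mathcal N\big((q-1)\mu+y\big)&\le q^2(4\alpha/y)^4+q(4\beta/y)^3&&\text{if }X=S-M,\label{c1}\\
\E_\theta\,\mathcal N\big((1-q^{-1})\mu+y\big)&\le(4\alpha/y)^4&&\text{if }X=M-S.\label{c2}
\end{align}
\end{lemma}

\begin{proof}
Take $g$ from Lemma \ref{cut} with $s=y/2$ and with $t$ to be chosen. Let $X^i$ be defined from $S^i$ as $X$ is from $S$, and put $G=g(X)$, $G^i=g(X^i)$. Define $n,a,b\ge0$ by
$$n^2=\E_\theta\tr G^2,\qquad a^2=\E_\theta\tr(MG^2),\qquad b=2K\sqrt\tau/s .$$
Then $a\le\sqrt\mu\,n$ and $\E_\theta\,\mathcal N(t+s)\le n^2$. Moreover $|\lmax(X^i)-\lmax(X)|\le K$ and
$$\|(G^i-G)A_i^{1/2}\|_2\le\frac{2K}s\|A_i^{1/2}\|_2 .$$
Apply \eqref{id} with $F(S)=e^{\theta\lmax(X)/2}G$, and replace $e^{\theta\lmax(X^i)}$ by $e^{\theta\lmax(X)}$ at the cost of a factor $q^{\pm1}$. Minkowski's inequality and \eqref{id2} then give
\begin{equation}\label{two}
q^{-1}(a-b)_+^2\le\E_\theta\tr(SG^2)\le q(a+b)^2 .
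\end{equation}
Note also that $\tr(XG^2)\ge t\tr G^2$, because $g$ vanishes below $t$.

For $X=S-M$ take $t=(q-1)\mu+s$. The right half of \eqref{two} gives $tn^2\le q(a+b)^2-a^2$. This bound increases with $a$, so
$$(q\mu+s)n^2\le q(\sqrt\mu\,n+b)^2 .$$
Taking square roots, $n(\sqrt{q\mu+s}-\sqrt{q\mu})\le\sqrt q\,b$. Hence
$$n^2\le\frac{qb^2(4q\mu+2s)}{s^2}=\frac{16q^2\alpha^4}{s^4}+\frac{8q\beta^3}{s^3},$$
which yields \eqref{c1}.

For $X=M-S$ take $t=(1-q^{-1})\mu+s$. The left half of \eqref{two} gives $q^{-1}(a^2-2ab)\le a^2-tn^2$. Therefore $tn^2\le(1-q^{-1})\mu n^2+2\sqrt\mu\,nb$, so $n\le2\sqrt\mu\,b/s$. This yields \eqref{c2}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{tails}(i).}
For $p>1$ we have $\int_0^\infty\min\{1,(B/y)^p\}\,dy=\frac p{p-1}B$. With $\lambda=\lmax(S-M)$, integrating \eqref{c1} gives
\begin{equation}\label{mean}
\E_\theta\big(\lambda-(q-1)\mu\big)_+\le\tfrac{16}3q^{1/2}\alpha+6q^{1/3}\beta\le6q\Delta .
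\end{equation}
Thus $\frac d{d\theta}\log\E e^{\theta\lambda}=\E_\theta\lambda\le6\Delta+\nu(e^{K\theta}-1)$. We integrate this differential inequality, as in \cite{GG1,AB}, and obtain
$$\log\E e^{\theta(\lambda-6\Delta)}\le\frac\nu K\big(e^{K\theta}-1-K\theta\big).$$
Markov's inequality with $e^{K\theta}=1+t/\nu$ proves the first bound.

With $\lambda=\lmax(M-S)$, \eqref{c2} gives in the same way
\begin{equation}\label{mean2}
\E_\theta\big(\lambda-(1-q^{-1})\mu\big)_+\le6\alpha .
\end{equation}
Since $1-q^{-1}\le K\theta$, it follows that $\log\E e^{\theta(\lambda-6\alpha)}\le K\mu\theta^2/2$. This proves the second bound. \hfill$\square$

\medskip
We turn to the examples. After a rotation, $M=\operatorname{diag}(m_1,\dots,m_d)$ with $m_1=\mu$. Write $m(J)=\sum_{j\in J}m_j$. Let $\epsilon_1,\dots,\epsilon_d$ be independent uniform signs, and put
$$w_J=\sum_{j\in J}\epsilon_j\sqrt{m_j}\,e_j .$$
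Suppose that $\eta>0$ and $D\subset\{1,\dots,d\}$ satisfy
\begin{equation}\label{light}
m_j\le\eta/16\quad\text{for } j\in D,\qquad T:=m(D)\ge\eta .
\end{equation}
Put $p=\eta/T$. Call $J\subset D$ \emph{regular} if $|m(J)-\eta|\le\eta/2$. Let $\pi_J=p^{|J|}(1-p)^{|D\setminus J|}$ for regular $J$, and $\pi_J=0$ otherwise. If each element of $D$ is kept independently with probability $p$, the mass of the resulting set has mean $\eta$ and variance at most $\eta^2/16$. By Chebyshev's inequality,
\begin{equation}\label{pi}
\frac34\le\sum_J\pi_J\le1,\qquad\sum_{J\ni j}\pi_J\le p,\qquad\sum_{J\ni j,l}\pi_J\le p^2\quad(j\ne l).
\end{equation}

\begin{lemma}\label{plant}
Assume \eqref{light} and let $Y=p^{-1}\sum_J\pi_Jw_Jw_J^\top$. Then $\E Y$ is diagonal and $\E Y\preceq M$. For all values of the signs,
$$\frac{w_D^\top(Y-\E Y)w_D}{T}\ge\frac\eta8,\qquad\|Y-\E Y\|\le\eta .$$
Altering the signs in one regular set changes $Y$ by at most $(12\eta^3/T)^{1/2}$ in Euclidean norm.
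\end{lemma}

\begin{proof}
By \eqref{pi}, the diagonal entries of $Y$ are deterministic and at most $m_j$. The off-diagonal entries are centered and at most $p\sqrt{m_jm_l}$ in absolute value. This gives the claim on the mean, and $\|Y-\E Y\|_2\le pT=\eta$. Altering the signs in a regular set $J$ affects only the off-diagonal entries with an index in $J$. So the squared norm of the change is at most $2\cdot4p^2m(J)T\le12\eta^3/T$. Finally, $\|w_D\|_2^2=T$ and
$$\frac{w_D^\top(Y-\E Y)w_D}T=\frac1\eta\sum_J\pi_J\sum_{\substack{j,l\in J\\ j\ne l}}m_jm_l\ge\frac1\eta\cdot\frac34\cdot\frac\eta2\Big(\frac\eta2-\frac\eta{16}\Big)\ge\frac\eta8 .\qedhere$$
\end{proof}

\noindent\textbf{Proof of Theorem \ref{order}.}
The upper bound is the sum of \eqref{mean} and \eqref{mean2} at $\theta=0$. For the lower bound we use the overwriting coupling and then pad the mean.

\smallskip\emph{Case 1: $\beta\ge48\mu$.} Take $D=\{1,\dots,d\}$ and $\eta=\beta/3$. Condition \eqref{light} holds, since $K\le\tau$ implies $\beta\le\tau$. Also $12\eta^3/\tau\le K^2$. Lemma \ref{plant} gives an $S\in\cC_2(M,K)$ for which, surely,
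\begin{equation}\label{case1}
\lmax(S-M)\ge\beta/24,\qquad\|S-M\|\le\beta/3 .
\end{equation}
As $\Delta\le2\beta$, this case is finished.

\smallskip
If $\beta<48\mu$, then $\Delta\le4\alpha$ and $\alpha\le20\mu$. Replacing $K$ by $K/400$ shrinks the class and divides $\alpha$ by $20$. It therefore suffices to produce a deviation of $\alpha/44$, with probability at least $1/24$, under the assumption $\alpha\le\mu$. Put
$$\eta=\frac{\alpha^2}{7\mu}=\frac K7\sqrt{\frac\tau\mu}\le\frac\mu7,\qquad D=\{j:m_j\le\eta/16\},\qquad T=m(D).$$
Note that $1\notin D$.

\smallskip\emph{Case 2: $T\ge\tau/2$.} Now \eqref{light} holds. Define
$$S=p^{-1}\sum_J\pi_J\big(\sqrt{p\mu}\,e_1+w_J\big)\big(\sqrt{p\mu}\,e_1+w_J\big)^\top .$$
Then $\E S\preceq M$ and
$$S-\E S=e_1v^\top+ve_1^\top+Y-\E Y,\qquad v=\sqrt{\mu/p}\,\sum_J\pi_Jw_J .$$
By \eqref{pi}, $|v_j|\le\sqrt{p\mu m_j}$. Altering the signs in a regular set thus changes $v$ by a vector of squared norm at most $6\mu\eta^2/T$. The squared Euclidean norm of the change in $S$ is at most
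$$\frac{12\mu\eta^2+12\eta^3}T\le\frac{48\mu\eta^2}\tau\le K^2 .$$
Testing with the unit vector $(e_1+w_D/\sqrt T)/\sqrt2$ and using Lemma \ref{plant}, we get
$$\lmax(S-\E S)\ge\frac{v^\top w_D}{\sqrt T}=\sqrt{\frac\mu\eta}\sum_J\pi_Jm(J)\ge\frac38\sqrt{\mu\eta}\ge\frac\alpha8 .$$

\smallskip\emph{Case 3: $T<\tau/2$.} For $j\notin D$ let $n_j=\lceil m_j/\eta\rceil$, so that $n_j\le17m_j/\eta$. With independent uniform signs $\epsilon_{jl}$, define
$$S=\sum_{j\notin D}\sum_{l=1}^{n_j}\frac{m_j}{2n_j}\Big(\sqrt{\mu/\tau}\,e_1+\epsilon_{jl}e_j\Big)\Big(\sqrt{\mu/\tau}\,e_1+\epsilon_{jl}e_j\Big)^\top .$$
Then $\E S\preceq\frac12(\mu e_1e_1^\top+M)\preceq M$ and
$$S-\E S=e_1v^\top+ve_1^\top,\qquad v=\sqrt{\frac\mu\tau}\sum_{j\notin D}\frac{m_j}{2n_j}\Big(\sum_{l}\epsilon_{jl}\Big)e_j .$$
Each summand involves one sign. Flipping it changes $S$ by at most $2\eta\sqrt{\mu/\tau}\le K$ in Euclidean norm. Next,
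$$\E\|v\|_2^2=\frac\mu{4\tau}\sum_{j\notin D}\frac{m_j^2}{n_j}\ge\frac{\mu\eta}{136}=\frac{\alpha^2}{952},\qquad\E\|v\|_2^4\le3\big(\E\|v\|_2^2\big)^2 .$$
By the Paley--Zygmund inequality, $\|v\|_2\ge\alpha/44$ with probability at least $1/12$. By symmetry, this happens together with $v_1\ge0$ with probability at least $1/24$. On that event $e_1+v/\|v\|_2$ is an eigenvector of $S-\E S$ with eigenvalue $\|v\|_2+v_1\ge\alpha/44$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{tails}(ii).}
For the upper bound, apply part (i) with $t=y/2$. Since $h(x)\ge\frac x2\log(1+x)$ and $\nu\le12(\mu+\beta)$, the exponent is at least $\Phi/96$.

For the lower bound we first use the scalar example $S=KNe_1e_1^\top$, padded, where $N$ is Poisson with mean $\ell=\mu/K$ and $N^s=N+1$. Put $z=y/K$. As $\beta\ge K$ and $\alpha^2\ge K\mu$, we have $z\ge1$ and $z^2\ge\ell$. Stirling's formula gives
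$$\Pp(N=n)\ge\frac1{e\sqrt n}\exp\big(-(n-\ell)\log(n/\ell)\big),\qquad n\ge1 .$$
The interval $[\ell+z,\ell+3z]$ contains at least $z$ integers, all at most $4z^2$. Summing over them gives $\Pp(N\ge\ell+z)\ge\frac1{2e}e^{-9\phi}$, where $\phi=z\log(1+z/\ell)\ge\log2$. Hence
\begin{equation}\label{poi}
\Pp\big(\lmax(S-M)\ge y\big)\ge\exp\Big(-12\,\frac yK\log\Big(1+\frac y\mu\Big)\Big).
\end{equation}
This is enough if $\beta\le\mu$. So let $\beta>\mu$ and put $x=y/\beta\ge12$, so that $\Phi\ge\frac yK\log(1+x/2)$. If $\beta<48^3x^2\mu$, then $y/\mu<(48x)^3$, and \eqref{poi} is again enough.

Suppose that $\beta\ge48^3x^2\mu$. Let $R=(48x)^3/2$ and $K_0=K/(2R)$. The value of $\beta$ that belongs to $K_0$ is
$$\beta_0=\beta/(48x)^2\ge48\mu,\qquad\text{and}\qquad R\beta_0=24y .$$
Let $S_0\in\cC(M,K_0)$ be the matrix of Case 1. By \eqref{case1}, $\|S_0\|\le\beta_0/2$. Let $n=\lceil24y/K\rceil\le25y/K$, let $N$ be an independent binomial variable with parameters $n$ and $1/R$, and set
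$$S=\frac{RN}n\,S_0 .$$
Then $\E S=M$. Forcing one trial to succeed gives a coupling with $N\le N^s\le\min\{N+1,n\}$. By the multiplying construction,
$$\|S^i-S\|\le RK_0+\frac Rn\|S_0\|\le K .$$
On the event $N=n$ we have $S-M\succeq R(S_0-M)$, so $\lmax(S-M)\ge R\beta_0/24=y$. This event has probability $R^{-n}\ge\exp(-75\frac yK\log(48x))\ge e^{-C\Phi}$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{constant}.}
The hypotheses say that $K/\tau\to0$ and $\mu/\beta\to0$, and they force $d\to\infty$.

We first prove the upper bound. Let $s=\mu^{2/3}\beta^{1/3}$ and $t=\mu^{1/3}\beta^{2/3}$, so that $\mu\ll s\ll t\ll\beta$. Let $P$ be the spectral projection of $S$ for $[0,s]$. Let $Q$ and $Q^i$ be those of $S$ and $S^i$ for $(t,\infty)$. The argument of Davis and Kahan \cite{DK} gives
$$t\|Q^iP\|\le\|Q^iS^iP\|\le K+s\|Q^iP\|,$$
so $\|Q^iP\|\le K/(t-s)$. From $Q^iS^i=Q^i(S^i-S)+Q^iPS+Q^i(I-P)S$ we get
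$$\|Q^iS^iA_i^{1/2}\|_2\le\frac{Kt}{t-s}\|A_i^{1/2}\|_2+\|(I-P)SA_i^{1/2}\|_2 .$$
Now \eqref{id} with $F(S)=QS$, together with \eqref{id2} and Minkowski's inequality, gives
$$\big(\E\tr QS^3\big)^{1/2}\le\frac t{t-s}\,\beta^{3/2}+\big(\mu\,\E\tr(I-P)S^2\big)^{1/2}.$$
For $x\ge2\mu$, \eqref{c1} with $\theta=0$ and $y=x/2$ shows that the expected number of eigenvalues of $S$ in $[x,\infty)$ is at most $C\beta^3/x^3$. Integrating, $\E\tr(I-P)S^2\le3C\beta^3/s$. Therefore
$$\E\|S\|^3\le t^3+\E\tr QS^3\le(1+o(1))\beta^3$$
uniformly over the class. The upper bound follows because $\mu=o(\beta)$.

For the lower bound, fix $\gamma\in(0,1)$ and put $\delta=\gamma(K/\tau)^{1/3}$. Then $d^{-1/2}\ll\delta\ll1$. Let $a$ and $u_0$ be independent uniform unit vectors. Write
$$u_0=\bar a\sin\varphi+b\cos\varphi,\qquad\varphi\in[0,\pi/2],$$
where $\bar a=\operatorname{sign}(a^\top u_0)\,a$ and $b$ is a unit vector orthogonal to $a$. Define
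$$u=\bar a\sin(\varphi+\delta)+b\cos(\varphi+\delta).$$
The law of $(a,u)$ is invariant under simultaneous orthogonal transformations. Hence $u$ is uniform and, for some constant $\kappa$,
$$\E[aa^\top\mid u]=\frac{1-\kappa}d\,I+\kappa uu^\top,\qquad\frac{1-\kappa}d+\kappa=\E\sin^2(\varphi+\delta).$$
Since $\E\varphi^2=O(1/d)$, we have $\kappa\sim\delta^2$.

The matrices $aa^\top+d^{-2}I$, for unit vectors $a$, form a compact subset of the open positive definite cone. Cover this set by finitely many small cubes inside the cone, and let $A_1,\dots,A_k$ be their vertices. Then $aa^\top+d^{-2}I=\sum_ic_i(a)A_i$ for bounded measurable functions $c_i\ge0$. Discard the indices with $\E c_i(a)=0$, and put
$$W_i=W_i(u)=\frac\tau{1+1/d}\,\E[c_i(a)\mid u].$$
Then
$$S=\mu I+L\big(uu^\top-I/d\big),\qquad L=\frac{\tau\kappa}{1+1/d}\sim\gamma^2\beta,$$
and $\E S=\mu I$. Reweight the law of $(a,u_0)$ by $c_i(a)/\E c_i(a)$. The vector $u_0$ remains uniform, so $\mathbf W(u_0)$ has the original law. By the definition of $W_i$, the vector $\mathbf W(u)$ now satisfies \eqref{sb} in direction $i$. In this coupling
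$$\|S^i-S\|=L\|uu^\top-u_0u_0^\top\|=L\sin\delta\sim\gamma^3K .$$
So eventually $S\in\cC(\mu I,K)$, while $\|S-\mu I\|=L(1-1/d)\sim\gamma^2\beta$ surely. Letting $\gamma\uparrow1$ finishes the proof. \hfill$\square$

\section{Two applications}\label{apps}

One might hope to recover a logarithmic dependence on $d$ by adding structure to the coupling. We test the two kinds of structure discussed in \cite{GI}, local dependence and monotonicity.

\subsection{Local dependence}

Let $(C_v)$ be finitely many independent variables with finite ranges. Let $S=\sum_iY_i$ be a finite sum, where $Y_i\succeq0$ is a function of $(C_v)_{v\in\mathcal V_i}$ and $\mathcal V_i\neq\emptyset$. Assume that
\begin{equation}\label{nbhd}
\E S\preceq I,\qquad\sum_{j:\,\mathcal V_j\cap\mathcal V_i\ne\emptyset}Y_j\preceq I\quad\text{a.s. for every } i .
\end{equation}
The second condition bounds everything that overwriting can affect, so the coupling does not rely on any cancellation. If the $Y_i$ are diagonal, \eqref{AB} and a union bound give $\E\|S\|=O(\log d/\log\log d)$, however large the neighborhoods are. The same holds for independent $Y_i$ by \cite{T}. In general the answer is a cube root.

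\begin{theorem}\label{local}
Under \eqref{nbhd}, $\E\tr S^3\le6d$, and hence $\E\|S\|\le2d^{1/3}$. For every $d\ge2$ there is an example satisfying \eqref{nbhd}, with summands of rank one, in which $\|S\|=\lfloor d^{1/3}\rfloor/4$ surely. In particular, for no $p>3$ does \eqref{nbhd} imply $\E\tr S^p=O(d)$.
\end{theorem}

\begin{proof}
Overwriting $(C_v)_{v\in\mathcal V_i}$ replaces one matrix between $0$ and $I$ by another. So the coupling is bounded by $K=1$, and we also have $\mu\le1$ and $\tau\le d$. Write $S=\sum_jW_jA_j$ as in the overwriting construction. By \eqref{sb},
$$\E\tr S^2=\sum_j\mu_j\E\tr(A_jS^j)\le\tr M^2+\tau\le2d .$$
By \eqref{id} with $F(S)=S$, \eqref{id2} and Minkowski's inequality,
$$(\E\tr S^3)^{1/2}\le(\E\tr MS^2)^{1/2}+\sqrt\tau\le(\sqrt2+1)\sqrt d .$$

For the example, let $r=\lfloor d^{1/3}\rfloor$ and $\kappa=(r-1)/(d-1)\le r/d$. Let $\epsilon=(\epsilon_1,\dots,\epsilon_d)^\top$ consist of independent uniform signs. For each $r$-element set $J$ put
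$$Y_J=\frac14\binom{d-1}{r-1}^{-1}\Big(\sum_{j\in J}\epsilon_je_j\Big)\Big(\sum_{j\in J}\epsilon_je_j\Big)^\top .$$
Then $4S=(1-\kappa)I+\kappa\epsilon\epsilon^\top$, so $\E S=I/4$ and $\|S\|=r/4$.

To check the neighborhood condition, fix the signs, a unit vector $x$ and an index $l$. A uniform $r$-set containing $l$ contains another given index with probability $\kappa$, and two other given indices with probability at most $\kappa^2$. Therefore
$$4\sum_{J'\ni l}x^\top Y_{J'}x\le2x_l^2+2\kappa+2\kappa^2\Big(\sum_{j\ne l}|x_j|\Big)^2\le2x_l^2+2\kappa r\le2x_l^2+\frac{2r^2}d .$$
Summing over $l\in J$ gives $\sum_{J'\cap J\ne\emptyset}x^\top Y_{J'}x\le\frac14(2+2r^3/d)\le1$.
\end{proof}

\subsection{Monotone couplings}

The lower tail bound of \cite{GG1} assumed $W^s\ge W$, a condition removed in \cite{AB,GI}. Restoring it in the semidefinite order does not rescue the matrix Chernoff bound. Indeed, the threshold $\mu\approx K\sqrt d$ of Corollary \ref{iso} stays where it is.

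\begin{theorem}\label{mono}
For every $d\ge2$ there is an $S\in\cC(\sqrt d\,I,2)$, with $A_i$ of rank one, whose couplings satisfy $0\preceq S^i-S\preceq2I$, and such that $\lmax(S)/\sqrt d\to5/4$ in probability as $d\to\infty$.
\end{theorem}

\begin{proof}
Let $N$ be Poisson with mean $\sqrt d$, independent of the signs $\epsilon$, and let $L_n=\frac14\min\{n,\sqrt d\}$. For $j<l$ and $\sigma=\pm1$ put
$$W_{jl\sigma}=N+\sigma L_N\epsilon_j\epsilon_l,\qquad A_{jl\sigma}=\frac{(e_j+\sigma e_l)(e_j+\sigma e_l)^\top}{2(d-1)} .$$
Then $S=NI+L_NB$, where $B=(\epsilon\epsilon^\top-I)/(d-1)$ is centered and $\lmax(B)=\|B\|=1$. So $\E S=\sqrt d\,I$, and $\lmax(S)=N+L_N$ has the stated limit.

Since $\E[W_{jl\sigma}\mid N]=N$, size biasing in direction $i=(j,l,\sigma)$ replaces $N$ by $n=N+1$. Given $n$, it tilts the signs by the density $1+\sigma(L_n/n)\epsilon_j\epsilon_l$. We realize this tilt by overwriting $\epsilon_j$ by $\sigma\epsilon_l$ with probability $L_n/n$. Flipping one sign changes $B$ by $2/\sqrt{d-1}$ in operator norm. Hence
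$$\|S^i-S-I\|\le|L_{N+1}-L_N|+\frac{2L_{N+1}}{\sqrt{d-1}}\le\frac14+\frac{\sqrt2}2<1 .\qedhere$$
\end{proof}

\end{document}
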